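\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sharp Weak Ergodic Constants for\\ Lipschitz-Free Mirror Descent Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best possible leading constant in the weak ergodic convergence theorem of Yuan and Alkousa \cite{YA} is determined for every weight exponent $m>-1$. The worst case is taken over all dimensions, norms and prox-functions with bounded Bregman divergence. For the plain average, their constant $3$ becomes $5/2+\ln(3/2)$. For large $m$, their constant of order $m$ becomes $\ln m+O(1)$. The lower bounds are approached, within any tolerance, by the entropy on a truncated simplex. The objective and the initial point depend on the number of iterations, but the simplex does not. The same construction gives the best constant for any output in the convex hull of the iterates. With the step size coefficient tuned, this constant is strictly larger than the known Euclidean one. For $-1<m\le0$, the sharp leading constant is also obtained for composite problems.

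\medskip\noindent
\textbf{Keywords} Mirror descent $\cdot$ Weak ergodic convergence $\cdot$ Time-varying step size $\cdot$ Lower bound $\cdot$ Non-smooth convex optimization

\noindent\textbf{Mathematics Subject Classification} 90C25, 90C30, 90C60
\end{abstract}

\section{Introduction}

Mirror descent \cite{NY,BT} replaces the Euclidean distance in the projected subgradient method by a Bregman divergence suited to the feasible set. Its usual analysis is the same in every geometry. It uses only the strong convexity parameter $\sigma$ of the prox-function and a bound $R$ on the divergence.

With step sizes of order $1/\sqrt k$, the guarantee after $N$ iterations depends on how the iterates are averaged. The rate $O(N^{-1/2})$ can be obtained by discarding an initial fraction of them \cite{NJLS}. Zhu et al.\ \cite{Zhu} obtained it for the projected subgradient method with the weights $k^{m/2}$, $m>-1$, and called this weak ergodic convergence. Alkousa et al.\ \cite{Alk} extended their result to mirror descent. Following Xia et al.\ \cite{Xia}, Yuan and Alkousa \cite{YA} then used adaptive step sizes that need no Lipschitz constant. For $m>-1$, their Theorem 1 gives
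\begin{equation}\label{old}
 f(\widehat x)-f(x^*)\le\left(\frac{(m+2)(m+3)}{2(m+1)}+o(1)\right)U_N,
 \qquad
 U_N:=\sqrt{\frac{R}{2\sigma N}}\,\max_{k\le N}\|\nabla f(x^k)\|_*.
\end{equation}
The order $N^{-1/2}$ is optimal when the dimension is unrestricted \cite{NY}, so the room for improvement in \eqref{old} lies in the constant.

Sharp results are known in Euclidean geometry. Harvey et al.\ \cite{Harvey} proved logarithmic lower bounds for the last iterate and for averages over short suffixes. Zamani and Glineur \cite{ZG} found exact last-iterate rates, and Beretta et al.\ \cite{Beretta} found the dependence on the dimension for constant steps. The closest work is that of Zhu et al.\ \cite{ZZX}. For steps proportional to $1/\sqrt k$, they computed the best constant over the convex hull of the iterates and, for one step size coefficient, the exact constant for $m=6$. Their upper bounds use the quadratic form of the Euclidean divergence. Worst cases over all prox-functions were studied by Dragomir et al.\ \cite{Drag} for relatively smooth objectives.

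In this paper, we show that for every $m>-1$ the best constant in \eqref{old} that is valid in all geometries is
\begin{equation}\label{Km}
 K_m=\frac32+\frac{(2/3)^{m+1}}{m+1}+\int_{2/3}^1\frac{1-y^{m+2}}{y(1-y)}\,dy .
\end{equation}
The main part of the proof is the lower bound. It uses an explicit piecewise linear function and the entropy on a truncated simplex. The dimension and the truncation level depend on the tolerance in the constant, but not on $N$. We also show that the best output in the convex hull of the iterates has the constant $2.357\ldots$, and that rescaling the step sizes lowers this only to $2.216\ldots$. In the same units, the Euclidean optimum of \cite{ZZX} is $2.052\ldots$. Finally, we prove that $K_m$ is also the sharp leading constant for composite problems when $-1<m\le0$.

\section{Fundamentals and step size rules}

Let $Q$ be a compact convex subset of a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let the prox-function $\psi$ be differentiable and $\sigma$-strongly convex on $Q$, so that
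\[
 V_\psi(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\ge\frac\sigma2\|x-y\|^2\qquad\forall x,y\in Q.
\]
We minimize $F=f+h$ over $Q$, where $f$ and $h$ are convex and continuous and $h\ge0$. Let $x^*$ be a minimizer. From $x^1\in Q$, the method computes
\begin{equation}\label{MD}
 x^{k+1}=\arg\min_{x\in Q}\Big\{\langle\nabla f(x^k),x\rangle+h(x)+\frac1{\gamma_k}V_\psi(x,x^k)\Big\},
\end{equation}
where $\nabla f(x^k)\in\partial f(x^k)$. We suppose that these subgradients exist and that $\nabla f(x^1)\ne0$, so that the step sizes below are defined. The following assumption of \cite{YA} holds throughout.

\begin{assumption}\label{ass}
A number $R>0$ is given with $V_\psi(x^*,x)\le R$ for all $x\in Q$.
\end{assumption}

For $a\in[0,1]$ and $c>0$, the step sizes are
\begin{equation}\label{steps}
 \gamma_k=\frac{c\sqrt{2\sigma R}}{G_kk^{a/2}},\qquad G_k=\max_{j\le k}\|\nabla f(x^j)\|_*\,j^{(1-a)/2}.
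\end{equation}
The rule of \cite{YA} is the case $c=1$. These step sizes are non-increasing, and for $k\le N$ they satisfy
\begin{equation}\label{stepfacts}
 \frac{\gamma_k^2}{2\sigma}\|\nabla f(x^k)\|_*^2\le\frac{c^2R}{k},
 \qquad
 \gamma_k\ge\bar\gamma_k:=\frac{cR}{U_N\sqrt{kN}}.
\end{equation}
The weak ergodic average of \cite{YA} is
\begin{equation}\label{weights}
 \widehat x=\sum_{k=1}^Nw_kx^k,\qquad w_k=\frac{\omega_k}{\sum_{j=1}^N\omega_j},\qquad
 \omega_k=\begin{cases}\gamma_k^{-m},&-1<m\le0,\\ k^{m/2},&m>0.\end{cases}
\end{equation}
In both cases $w_k/\gamma_k$ is non-decreasing. We write $y_k=\sqrt{k/N}$ and $[t]_+=\max\{t,0\}$.

The next inequality is standard; see \cite[Chapter 9]{Beck}.

\begin{lemma}[One-step inequality]\label{onestep}
For every $z\in Q$,
\begin{equation}\label{one}
 \gamma_k\big(f(x^k)+h(x^{k+1})-F(z)\big)\le V_\psi(z,x^k)-V_\psi(z,x^{k+1})+\frac{c^2R}{k}.
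\end{equation}
\end{lemma}

\begin{proof}
Put $g=\nabla f(x^k)$. The optimality condition for \eqref{MD} and the three-point identity give
\[
 \gamma_k\big(\langle g,x^{k+1}-z\rangle+h(x^{k+1})-h(z)\big)\le V_\psi(z,x^k)-V_\psi(z,x^{k+1})-V_\psi(x^{k+1},x^k).
\]
Add $\gamma_k\langle g,x^k-x^{k+1}\rangle\le\frac{\gamma_k^2}{2\sigma}\|g\|_*^2+V_\psi(x^{k+1},x^k)$, and use the convexity of $f$ and \eqref{stepfacts}.
\end{proof}

The proof in \cite{YA} takes $z=x^*$ at every step. We also use the iterates as reference points. This device appears in \cite{SZ} and was developed in \cite{ZG,LZ,ZZX}.

\begin{lemma}[Weighted inequality]\label{weighted}
Fix $n\in\{1,\dots,N\}$ and put
\[
 T_k=\frac{\sum_{j=k}^Nw_j}{\sum_{j=k}^N\gamma_j}\quad(k\le N),\qquad T_{N+1}=T_N,\qquad
 \mu_k=\begin{cases}w_k/\gamma_k,&k<n,\\ T_{k+1},&n\le k\le N.\end{cases}
\]
Then $\mu_k$ is non-decreasing, and
\begin{equation}\label{main-ineq}
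 F(\widehat x)-F(x^*)\le RT_n+c^2R\sum_{k=1}^N\frac{\mu_k}{k}+\sum_{k=1}^N\mu_k\gamma_k\big(h(x^k)-h(x^{k+1})\big).
\end{equation}
\end{lemma}

\begin{proof}
The number $T_k$ is a weighted mean of the ratios $w_j/\gamma_j$ with $j\ge k$. Hence $T_k\ge w_k/\gamma_k$, and both $T_k$ and $\mu_k$ are non-decreasing. We add the following instances of \eqref{one}:
\begin{itemize}
\item $z=x^*$ at every step $k$, with multiplier $w_k/\gamma_k$ if $k<n$ and $T_n$ if $k\ge n$;
\item for each $i=n,\dots,N$, the point $z=x^i$ at the steps $k=i,\dots,N$, with multiplier $T_{i+1}-T_i$.
\end{itemize}
The multipliers at step $k$ sum to $\mu_k$. By summation by parts and Assumption \ref{ass}, the divergences involving $x^*$ contribute at most $RT_n$. Those involving a fixed reference point $x^i$ telescope to a non-positive number.

Put $E_k=F(x^k)-F(x^*)$ and $\Gamma_k=\sum_{j=k}^N\gamma_j$, with $\Gamma_{N+1}=0$. The left-hand sides sum to
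\[
 \sum_{k=1}^N\mu_k\gamma_k\big(E_k+h(x^{k+1})-h(x^k)\big)-\sum_{i=n}^N(T_{i+1}-T_i)\Gamma_iE_i .
\]
For $k<n$ the coefficient of $E_k$ is $w_k$. For $k\ge n$ it is $T_k\Gamma_k-T_{k+1}\Gamma_{k+1}=w_k$. Jensen's inequality now gives \eqref{main-ineq}.
\end{proof}

\section{Sharp constants for constrained problem}

Throughout this section $h=0$.

\subsection{A hard instance for the entropy prox-function}

All our lower bounds use the following set-up.

\begin{example}\label{entropy}
Let $d\ge2$, $R>\ln d$ and $\nu=e^{-R}$. Equip $\mathbb R^d$ with the $\ell_1$-norm, and take
\[
 Q=\Big\{x\in\mathbb R^d:\ \sum_ix_i=1,\ \ x_i\ge\nu\ \ \forall i\Big\},\qquad\psi(x)=\sum_ix_i\ln x_i .
\]
Pinsker's inequality gives $\sigma=1$. Moreover, $V_\psi(x,y)=\sum_ix_i\ln(x_i/y_i)\le R$ for all $x,y\in Q$, so Assumption \ref{ass} holds wherever the minimizer lies. By the Karush--Kuhn--Tucker conditions, the step \eqref{MD} with $g=\nabla f(x^k)$ is
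\begin{equation}\label{update}
 x_i^{k+1}=\max\big\{\nu,\ Z_k\,x_i^ke^{-\gamma_kg_i}\big\},
\end{equation}
where $Z_k>0$ makes the coordinates sum to one.
\end{example}

Call a continuous non-decreasing function $\varphi:[0,1)\to[0,\infty)$ \emph{admissible} if, with $\delta(y)=\varphi(y)+c/y$,
\begin{equation}\label{adm}
 \int_0^1\varphi(y)\,dy\le\frac1{2c},\qquad\int_s^1\varphi(y)\,dy\le(1-s)\,\delta(s)\quad\forall s\in(0,1).
\end{equation}
These conditions are the limiting forms of \eqref{one}, summed up to step $N$, for a run with errors $\delta(y_k)U_N$. The first corresponds to $z=x^*$, and the second to an iterate as the reference point. The next result shows that the entropy set-up approximately attains every such error profile. It does so above a single affine function, so averaging cannot reduce the error. Common affine minorants serve the same purpose in \cite{Harvey,ZZX}.

\begin{proposition}\label{realize}
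Let $c>0$, let $\varphi$ be admissible and let $\varepsilon\in(0,1)$. There are $d$, $R$ and $N_0$ with the following property in the set-up of Example \ref{entropy}. For every $N\ge N_0$ there are $x^1\in Q$, a convex piecewise linear $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ and a linear function $\ell\le f$ such that, for every $a\in[0,1]$ and all $k\le N$, the function $f$ is differentiable at the iterate $x^k$ of \eqref{MD}--\eqref{steps}, $\|\nabla f(x^k)\|_\infty=1$, and
\begin{equation}\label{profile}
 \ell(x^k)-f(x^*)\ge\big(\min\{\delta(y_k),1/\varepsilon\}-\varepsilon\big)U_N .
\end{equation}
\end{proposition}

In the construction, most coordinates come in pairs. Initially all pairs are active, which means that mass oscillates between their two coordinates. The oscillations shrink with the step sizes, and the pairs freeze one after another. A frozen pair loses its mass to the next active pair, even if $\ell$ is larger there. Oscillation between nearly opposite subgradients is also used in \cite{Beretta} to raise the objective in bounded dimension.

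\begin{proof}
\textbf{Step 1: discretization of the profile.}
Replacing $\varphi$ by $\min\{\varphi,1/\varepsilon\}$ preserves \eqref{adm} and does not change $\min\{\delta,1/\varepsilon\}$. So we may assume that $\varphi$ is continuous on $[0,1]$. Choose $\kappa\in(0,1)$ with $(1-\kappa)\varphi(1)\le\varepsilon/8$. Then choose an integer $J\ge2$ so large that $\varphi$ varies by less than $\min\{\varepsilon/8,(1-\kappa)c\}$ on intervals of length $2/J$, and
\[
 \frac c{y+1/J}\ge\min\Big\{\frac cy,\frac1\varepsilon\Big\}-\frac\varepsilon4\qquad\forall y\in(0,1].
\]
Put $s_l=l/J$ and, for $l=1,\dots,J$,
\[
 P_l=\kappa\,\varphi(s_{l-1}),\qquad D_l=P_l+c/s_l .
\]
These choices give
\begin{equation}\label{Dl}
 D_l\ge\min\{\delta(y),1/\varepsilon\}-\varepsilon/2\qquad\text{if }y\in(s_{j-1},s_j],\ \ l\in\{j-1,j\},\ \ l\ge1 .
\end{equation}
Let $P$ be the step function equal to $P_l$ on $(s_{l-1},s_l]$. Since $P\le\kappa\varphi$, the conditions \eqref{adm} give $2c\int_0^1P\le\kappa<1$ and, for $1\le l<J$,
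\[
 \frac1{1-s_l}\int_{s_l}^1P\le\kappa\varphi(s_l)+\frac{\kappa c}{s_l}<P_l+(1-\kappa)c+\frac{\kappa c}{s_l}\le D_l .
\]
We can therefore fix $0<\eta<\min\{c,\varepsilon/4\}$ with
\begin{equation}\label{margins}
 2c\int_0^1P\le1-2\eta,\qquad\frac1{1-s_l}\int_{s_l}^1P\le D_l-2\eta\quad(1\le l<J).
\end{equation}

\textbf{Step 2: the feasible set.}
Let $d=2J+2$, and label the coordinates by $0$, $\bullet$ and $(l,\pm)$ for $l=1,\dots,J$. Put $\alpha_l=R(R+1)^{-l}$ for $l<J$ and $\alpha_J=(R+1)^{1-J}$. Then
\begin{equation}\label{alpha}
 \sum_{l=1}^J\alpha_l=1,\qquad\sum_{i>l}\alpha_i=\frac{\alpha_l}R\quad(l<J).
\end{equation}
Let $\zeta=2e^{-\eta R}$ and $z_{\min}=\frac12(R+1)^{-J}e^{-2c\sqrt{2R}}$. Fix $R\ge J+1$ so large that
\begin{equation}\label{Rlarge}
\begin{gathered}
 c\sqrt{2R}<\eta R,\qquad 2P_J<\eta R,\qquad\zeta<z_{\min},\qquad d\nu+\zeta\le\tfrac12,\\
 e^{-c\eta R/J}+2\zeta\le\frac{\alpha_J}R,\qquad\Big(\frac{J+1}R+2\nu\Big)\sum_{l=1}^J(D_l+\eta)\le\frac\varepsilon4 .
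\end{gathered}
\end{equation}
The set $Q$ is now fixed. From here on $N$ is sufficiently large, and all limits refer to $N\to\infty$.

\textbf{Step 3: the objective.}
Write $U=\sqrt{R/(2N)}$ and $\gamma_k=c\sqrt{2R/k}$, so that $\gamma_kU=cR/\sqrt{kN}$. Step 4 will show that these are the step sizes \eqref{steps} and that $U=U_N$. Define
\[
 \lambda_k=\gamma_k-\gamma_{k+1}+\gamma_{k+2}-\cdots .
\]
Both $\gamma_k$ and $\gamma_k-\gamma_{k+1}$ decrease strictly to zero. Hence $\lambda_k>0$ and
\begin{equation}\label{lambda}
 \lambda_k+\lambda_{k+1}=\gamma_k,\qquad0<\lambda_k-\lambda_{k+1}\le\gamma_k-\gamma_{k+1}\le\frac{\gamma_k}{2k}.
\end{equation}
Let $k_l=\lfloor s_l^2N\rfloor$. \emph{Phase $j$} consists of the steps $k_{j-1}<k\le k_j$, that is, of those with $y_k\in(s_{j-1},s_j]$. Put $p_l=UP_l$ for $l\le J$, $p_{J+1}=p_J$, and
\begin{gather*}
 \Delta_l=p_{l+1}-p_l\ge0,\qquad\beta=1-p_J,\qquad t_k=\tanh(\beta\lambda_k),\\
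 \tau_l=\tfrac12\,(t_{k_l}+t_{k_l+1}),\qquad q_l=\beta\tau_l+p_l-\Delta_l/R .
\end{gather*}
The sequence $t_k$ is strictly decreasing. By \eqref{lambda}, $\tau_l/U\to c/s_l$. Since $\beta\to1$ and $P_J/R<\eta/2$, we have
\begin{equation}\label{ql}
 |q_l/U-D_l|\le\eta/2,\qquad 0<q_l\le1 .
\end{equation}
For $x\in\mathbb R^d$, write $u_l=x_{l,+}+x_{l,-}$, $b_l=x_{l,+}-x_{l,-}$ and $u_{>l}=\sum_{i>l}u_i$. Define
\begin{equation}\label{f}
\begin{gathered}
 \ell(x)=x_\bullet+\sum_{l=1}^Jq_lu_l,\qquad f(x)=\ell(x)+\sum_{l=1}^J[r_l(x)]_+,\\
 r_l(x)=\beta\big(|b_l|-\tau_lu_l\big)+\Delta_l\Big(\frac{u_l}R-u_{>l}\Big).
\end{gathered}
\end{equation}
The function $f$ is convex and piecewise linear. On each linear piece, its derivative in $x_{l,+}$ or $x_{l,-}$ has the form $\pm\beta+p_l-S$ or $q_l-S$, where $0\le S\le\sum_{i<l}\Delta_i\le p_l$. Thus $f$ is $1$-Lipschitz in the $\ell_1$-norm.

Let $x^*\in Q$ have all coordinates except $x_0$ equal to $\nu$. It minimizes $\ell$ over $Q$, and $r_l(x^*)<0$ for all $l$. Hence it minimizes $f$, and $f(x^*)=\ell(x^*)$.

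We need two estimates for the dynamics. For $k$ in phase $j$, put $p(k)=p_j$ and
\[
 \pi_k=\gamma_kp(k)+\ln\frac{\cosh(\beta\lambda_k)}{\cosh(\beta\lambda_{k+1})}.
\]
Since $\ln\cosh$ is $1$-Lipschitz, \eqref{lambda} gives $0\le\pi_k-\gamma_kp(k)\le\gamma_k-\gamma_{k+1}\le\gamma_k/(2k)$. Also $\sum_{k\le N}\gamma_kp(k)\to2cR\int_0^1P$. By \eqref{margins} and $\gamma_1<\eta R$, it follows that $\sum_{k\le N}\pi_k\le(1-\eta)R$. Therefore
\begin{equation}\label{zeta}
 2\nu\le\zeta_k:=2\nu\exp(\pi_1+\dots+\pi_{k-1})\le\zeta\qquad(k\le N).
\end{equation}

Next, for $1\le l<J$ and $k_l<k\le N$, put
\[
 B_l(k)=\sum_{i=k_l+1}^{k-1}(\gamma_iq_l-\pi_i).
\]
As $p(i)$ is non-decreasing, its $\gamma$-weighted mean over a non-empty range $k_l<i<k$ is at most its mean over $k_l<i\le N$. By \eqref{margins}, the latter is at most $(D_l-2\eta+o(1))U$. Using \eqref{ql} and $1/(2i)=o(U)$ for $i>k_1$, we obtain $B_l(k)\ge\eta U\sum_{i=k_l+1}^{k-1}\gamma_i$. The sum of $U\gamma_i$ over one phase tends to $2cR/J$. Consequently,
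\begin{equation}\label{B}
 B_l(k)\ge0,\qquad\text{and}\qquad B_l(k)\ge c\eta R/J\quad\text{if }k>k_{l+1}.
\end{equation}

\textbf{Step 4: the trajectory.}
We prove by induction on $k\le N$ that $x^k=A_kz^k$, where $A_k\ge1/2$ and the vector $z^k$ has the following properties.
\begin{itemize}
\item[(I)] If $k\le k_l+1$, then
$\displaystyle z^k_{l,\pm}=\alpha_l\,\frac{\exp\big(\pm(-1)^{k-1}\beta\lambda_k\big)}{2\cosh(\beta\lambda_k)}$.
\item[(II)] If $k\ge k_l+1$, then $|b_l(z^k)|\le t_{k_l+1}u_l(z^k)$ and $z^k_{l,\pm}\le\max\big\{z^{k_l+1}_{l,\pm}e^{-B_l(k)},\ \zeta_k\big\}$.
\item[(III)] $z^k_0\le\zeta_k$ and $z^k_\bullet\le\zeta_k$.
\end{itemize}
For $k=k_l+1$, property (II) follows from (I). The values in (I) are at least $z_{\min}$, because $\beta\lambda_k\le\gamma_1$. We define the initial point by $A_1=1-2\nu$, $x^1_0=x^1_\bullet=\nu$ and (I). Since $z_{\min}/2>\zeta/2\ge\nu$, this point lies in $Q$ and satisfies the claim.

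Suppose that the claim holds up to a step $k$ in phase $j$. We first compute the gradient. From (I), (II) and \eqref{Rlarge}, \eqref{zeta}, \eqref{B}, we get
\begin{equation}\label{masses}
 u_l(z^k)=\alpha_l\ \ (l\ge j),\qquad u_l(z^k)\le\alpha_l\ \ (l<j),\qquad u_l(z^k)\le\alpha_J/R\ \ (l\le j-2).
\end{equation}
The functions $r_l$ are positively homogeneous, so their signs can be read at $z^k$.

If $l\ge j$, then $|b_l|=t_ku_l>\tau_lu_l$. The second term of $r_l$ vanishes, by \eqref{alpha} or because $\Delta_J=0$. Hence $r_l(x^k)>0$.

If $l<j$, then $|b_l|<\tau_lu_l$ by (II). Moreover $u_l/R\le u_{>l}$. For $l=j-1$ this follows from \eqref{alpha} and \eqref{masses}, and for $l\le j-2$ from $u_l\le u_J$. Hence $r_l(x^k)<0$.

Thus $f$ is differentiable at $x^k$. Since $q_l-\beta\tau_l+\Delta_l/R-\sum_{j\le i<l}\Delta_i=p_j$ for $l\ge j$, its gradient $g$ is
\begin{equation}\label{grad}
 g_0=0,\qquad g_\bullet=1,\qquad
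 g_{l,\pm}=\begin{cases}q_l,&l<j,\\ p_j\pm(-1)^{k-1}\beta,&l\ge j.\end{cases}
\end{equation}
So $\|g\|_\infty=1$, as at all earlier steps. The rule \eqref{steps} therefore gives $\gamma_k=c\sqrt{2R/k}$ for every $a$.

Now let $k<N$. With $Z_k$ from \eqref{update}, put
\[
 A_{k+1}=Z_kA_ke^{-\pi_k},\qquad\tilde z_i=z_i^ke^{\pi_k-\gamma_kg_i}.
\]
Then \eqref{update} reads $z_i^{k+1}=\max\{\nu/A_{k+1},\tilde z_i\}$. For $l\ge j$, the identity $\lambda_k-\gamma_k=-\lambda_{k+1}$ shows that $\tilde z_{l,\pm}$ is given by (I) at step $k+1$. For the other coordinates $g_i\ge0$, so $\tilde z$ satisfies the coordinate bounds of (II) and (III) at step $k+1$. As in \eqref{masses}, this gives $u_l(\tilde z)\le\alpha_l$ for all $l$. Hence
\[
 1=\sum_ix_i^{k+1}\le d\nu+A_{k+1}\sum_i\tilde z_i\le d\nu+A_{k+1}(1+2\zeta),
\]
and $A_{k+1}\ge1/2$ by \eqref{Rlarge}. It follows that $\nu/A_{k+1}\le\zeta_{k+1}<z_{\min}$. The truncation therefore leaves the pairs $l\ge j$ unchanged and preserves the coordinate bounds in (II) and (III).

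Finally, for $l<j$, both coordinates of pair $l$ are multiplied by one factor and then truncated from below at one level. This cannot increase the ratio of the larger to the smaller, so it cannot increase $|b_l|/u_l$. The induction is complete.

\textbf{Step 5: the error.}
Let $k$ be in phase $j$. We have $A_k\alpha_J=u_J(x^k)\le1$. By \eqref{alpha}, \eqref{Rlarge}, \eqref{masses} and (III), each of the numbers
\[
 x_0^k,\qquad x^k_\bullet,\qquad u_{>j}(x^k),\qquad u_l(x^k)\ \ (l\le j-2)
\]
is at most $1/R$. Hence the pairs with index in $L=\{j-1,j\}\setminus\{0\}$ carry mass at least $1-(J+1)/R$. Using $x^k_\bullet\ge\nu$, \eqref{ql} and the last condition in \eqref{Rlarge}, we obtain
\[
 \ell(x^k)-\ell(x^*)\ge\Big(1-\frac{J+1}R\Big)\min_{l\in L}q_l-2\nu\sum_{l=1}^Jq_l\ge\Big(\min_{l\in L}D_l-\frac\varepsilon2\Big)U .
\]
Together with \eqref{Dl} and $f(x^*)=\ell(x^*)$, this proves \eqref{profile}.
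\end{proof}

\subsection{Sharp constants for weighted averages}

For $m>-1$ and $c>0$, define
\begin{equation}\label{Kmc}
 K_m(c)=c\left(\frac1\theta+\frac{\theta^{m+1}}{m+1}+\int_\theta^1\frac{1-y^{m+2}}{y(1-y)}\,dy\right),\qquad\theta=\frac{2c^2}{1+2c^2}.
\end{equation}
For $c=1$, this is the constant $K_m$ in \eqref{Km}.

\begin{theorem}\label{thm1}
Let $m>-1$ and $c>0$. Consider the method \eqref{MD} with $h=0$, the step sizes \eqref{steps} and the average \eqref{weights}.
\begin{itemize}
\item[(i)] Under Assumption \ref{ass}, for every $a\in[0,1]$,
\[
 f(\widehat x)-f(x^*)\le\big(K_m(c)+o(1)\big)U_N\qquad(N\to\infty),
\]
where the term $o(1)$ depends only on $m$, $c$ and $N$.
\item[(ii)] For every $\varepsilon>0$ there is a set-up as in Example \ref{entropy} in which, for all sufficiently large $N$, some initial point and some convex piecewise linear $1$-Lipschitz function give, for every $a\in[0,1]$,
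\[
 f(\widehat x)-f(x^*)\ge\big(K_m(c)-\varepsilon\big)U_N .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\bar w_k$ be the normalized weights proportional to $k^{m/2}$. Define $\bar T_k$ as $T_k$, with $\bar w_j$ and $\bar\gamma_j$ in place of $w_j$ and $\gamma_j$. We claim that, for $N$ large in terms of $m$,
\begin{equation}\label{compare}
 w_k/\gamma_k\le\bar w_k/\bar\gamma_k,\qquad T_k\le\bar T_k .
\end{equation}
For $m\ge0$ we have $w_k=\bar w_k$, and the claim follows from \eqref{stepfacts}.

Let $m=-b$ with $0<b<1$. The first inequality follows from $\sum_j\gamma_j^b\ge\sum_j\bar\gamma_j^b$ and $\gamma_k^{b-1}\le\bar\gamma_k^{b-1}$. For the second, put $\varrho_k=\sum_{j=k}^N\bar\gamma_j^b\big/\sum_{j=k}^N\bar\gamma_j$. This sequence is non-decreasing, and
\[
 \varrho_1/\bar\gamma_N^{\,b-1}\to1/(2-b)>b .
\]
For large $N$, the concavity of $t\mapsto t^b$ therefore gives
\[
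 \gamma_j^b-\bar\gamma_j^b\le b\,\bar\gamma_N^{\,b-1}(\gamma_j-\bar\gamma_j)\le\varrho_k(\gamma_j-\bar\gamma_j).
\]
Summing over $j=k,\dots,N$ yields $\sum_{j=k}^N\gamma_j^b\le\varrho_k\sum_{j=k}^N\gamma_j$. Hence $T_k\le\varrho_k/\sum_{j=1}^N\bar\gamma_j^b=\bar T_k$, which proves \eqref{compare}.

Since $\sum_{j\le N}j^{m/2}\sim\frac2{m+2}N^{1+m/2}$, we have, uniformly in $k$,
\begin{equation}\label{asym}
 \frac{R\,\bar w_k}{U_N\bar\gamma_k}=(1+o(1))\,\frac{m+2}{2c}\,y_k^{m+1}.
\end{equation}
In particular, $R\bar T_k/U_N$ is bounded. When $y_k\to y<1$,
\[
 \frac{R\,\bar T_k}{U_N}=\frac{\sum_{j=k}^N\bar w_j}{c\sum_{j=k}^N(jN)^{-1/2}}\longrightarrow\frac{1-y^{m+2}}{2c(1-y)}.
\]
Apply Lemma \ref{weighted} with $n=\lceil\theta^2N\rceil$, and use \eqref{compare}. After division by $U_N$, the resulting bound depends only on $m$, $c$ and $N$. Its sums with weights $1/k$ converge to integrals against $2\,dy/y$, so it tends to
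\begin{equation}\label{limit}
 \frac{1-\theta^{m+2}}{2c(1-\theta)}+c\,\frac{m+2}{m+1}\,\theta^{m+1}+c\int_\theta^1\frac{1-y^{m+2}}{y(1-y)}\,dy .
\end{equation}
This equals $K_m(c)$, because $1/(2c(1-\theta))=c/\theta$.

(ii) Consider the profile
\begin{equation}\label{extremal}
 \delta(y)=\begin{cases}c/y,&0<y\le\theta,\\[2pt]
 \displaystyle\frac c\theta+c\int_\theta^y\frac{ds}{s(1-s)},&\theta<y<1.\end{cases}
\end{equation}
The function $\varphi(y)=\delta(y)-c/y$, with $\varphi(0)=0$, is continuous and non-decreasing, and it vanishes on $[0,\theta]$. On $(\theta,1)$, the derivative of $(1-y)\delta(y)$ is $-\varphi(y)$, and $(1-y)\delta(y)\to0$ as $y\to1$. Thus
\[
 \int_s^1\varphi=(1-s)\delta(s)\quad(s\ge\theta),\qquad\int_0^1\varphi=\frac{c(1-\theta)}\theta=\frac1{2c}.
\]
For $s<\theta$ we have $(1-s)\delta(s)\ge1/(2c)$. Hence $\varphi$ is admissible.

Apply Proposition \ref{realize} with a tolerance $\varepsilon'$. On the resulting instance $\gamma_k$ is proportional to $k^{-1/2}$, so $w_k=\bar w_k$. Since $f(\widehat x)\ge\ell(\widehat x)=\sum_kw_k\ell(x^k)$,
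\[
 \liminf_{N\to\infty}\frac{f(\widehat x)-f(x^*)}{U_N}\ge(m+2)\int_0^1\min\{\delta(y),1/\varepsilon'\}\,y^{m+1}\,dy-\varepsilon'.
\]
As $\varepsilon'\to0$, the right-hand side tends to $(m+2)\int_0^1\delta(y)y^{m+1}dy$. By Fubini's theorem, this integral equals \eqref{limit}. A sufficiently small $\varepsilon'$ therefore proves (ii).
\end{proof}

The case $m=0$ has a closed form.

\begin{corollary}
For the plain average $\frac1N\sum_{k=1}^Nx^k$, the sharp leading constant in the sense of Theorem \ref{thm1} is
\[
 K_0(c)=2c+\frac1{2c}+c\ln\Big(1+\frac1{2c^2}\Big).
\]
In particular, as $N\to\infty$, the constant $3$ in \cite[Corollary 1]{YA} can be replaced by $\frac52+\ln\frac32=2.905\ldots$, and by no smaller number.
\end{corollary}

\begin{remark}
The profile \eqref{extremal} does not depend on $m$ or $a$, so one family of instances is extremal for all of them. Formula \eqref{Km} gives $K_m=\ln m+O(1)$ as $m\to\infty$, while the constant in \eqref{old} grows like $m/2$. Table \ref{tab} compares the two.
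\end{remark}

\begin{table}[ht]
\centering
\caption{Leading constants for $c=1$, in units of $U_N$.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$m$&0&1&2&6&20&100\\
\midrule
Bound \eqref{old}&3&3&3.333&5.143&12.048&52.010\\
Sharp constant $K_m$&2.905&2.739&2.850&3.420&4.452&6.004\\
\bottomrule
\end{tabular}
\end{table}

We next allow arbitrary weights, even ones chosen with full knowledge of $f$. Let $\xi>1$ be the unique solution of
\begin{equation}\label{xi}
 \xi-1-\ln\xi=\frac1{2c^2},\qquad\text{and put}\quad H(c)=c\,\xi .
\end{equation}

\begin{theorem}\label{thm2}
Let $c>0$. Consider the method \eqref{MD} with $h=0$ and the step sizes \eqref{steps}, for any $a\in[0,1]$.
\begin{itemize}
\item[(i)] Let $n=\lceil N/\xi^2\rceil$ and $\tilde x=\sum_{k=n}^N\gamma_kx^k\big/\sum_{k=n}^N\gamma_k$. Under Assumption \ref{ass},
\[
 f(\tilde x)-f(x^*)\le\big(H(c)+o(1)\big)U_N,
\]
where the term $o(1)$ depends only on $c$ and $N$.
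\item[(ii)] For every $\varepsilon>0$ there is a set-up as in Example \ref{entropy} in which, for all sufficiently large $N$, some initial point and some convex piecewise linear $1$-Lipschitz function give
\[
 f(x)-f(x^*)\ge\big(H(c)-\varepsilon\big)U_N\qquad\forall x\in\operatorname{conv}\{x^1,\dots,x^N\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is the classical suffix estimate, as in \cite{NJLS}. Sum \eqref{one} with $z=x^*$ over $k=n,\dots,N$. By \eqref{stepfacts} and \eqref{xi},
\[
 \frac{f(\tilde x)-f(x^*)}{U_N}\le\frac{1+c^2\sum_{k=n}^N1/k}{c\sum_{k=n}^N(kN)^{-1/2}}\longrightarrow\frac{1+2c^2\ln\xi}{2c(1-1/\xi)}=c\,\xi .
\]

For (ii), take $\varphi(y)=c\,[\xi-1/y]_+$, with $\varphi(0)=0$. Then $\delta(y)=\max\{c/y,H(c)\}$ and
\[
 \int_0^1\varphi=c(\xi-1-\ln\xi)=\frac1{2c}.
\]
Also $\varphi(y)\le H(c)\le\delta(s)$ for all $y$ and $s$, so $\varphi$ is admissible. We may assume that $\varepsilon<\min\{1,1/H(c)\}$. Proposition \ref{realize} then gives $\ell(x^k)-f(x^*)\ge(H(c)-\varepsilon)U_N$ for every $k\le N$. Since $\ell$ is linear and $\ell\le f$, the claim follows.
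\end{proof}

\begin{remark}
For the step sizes of \cite{YA}, we get $H(1)=2.357\ldots$. Since $H(c)^2=\xi^2/\big(2(\xi-1-\ln\xi)\big)$, the minimum over $c$ is attained when $\xi=1+2\ln\xi$. This gives
\[
 \min_{c>0}H(c)=2.216\ldots\qquad\text{at}\quad c=0.630\ldots .
\]
\end{remark}

\begin{remark}
On our instances all subgradients along the run have the same norm. The step sizes \eqref{steps} then coincide with the normalized ones, and with the prescribed ones that use a known Lipschitz constant. The lower bounds therefore cover these rules too, and they can be compared with \cite[Theorems 2.2 and 2.4]{ZZX}, where the unit of error is $2U_N$. In our units, the best Euclidean constant over all coefficients $c$ and all outputs in the convex hull is $2.052\ldots$, which is less than $\min_cH(c)$. For $c=1/3$ and $m=6$, the Euclidean constant is $2.057\ldots$, whereas $K_6(1/3)=3.198\ldots$. Neither Euclidean guarantee extends to the entropy set-up.
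\end{remark}

\section{Sharp constants for constrained composite problem}

We now allow a non-negative convex continuous term $h$. The iteration \eqref{MD} is the one used in \cite{Alk} and in the proof of \cite[Theorem 2]{YA}; the displayed Algorithm 2 of \cite{YA} has an additional factor $1/\gamma_k$ in front of $h$. That theorem covers $-1\le m\le0$, and for $m>-1$ its main term is the right-hand side of \eqref{old}.

\begin{theorem}\label{thm3}
Let $-1<m\le0$, $c=1$ and $a\in[0,1]$. Under Assumption \ref{ass}, the method \eqref{MD} with the step sizes \eqref{steps} and the average \eqref{weights} satisfies, for $N$ large in terms of $m$,
\[
 F(\widehat x)-F(x^*)\le\big(K_m+o(1)\big)U_N+w_1h(x^1)+\frac{C_m}N\max_{x\in Q}h(x).
\]
Here $C_m$ depends only on $m$, and the term $o(1)$ only on $m$ and $N$. The constant $K_m$ cannot be decreased.
\end{theorem}

\begin{proof}
Sharpness follows from Theorem \ref{thm1}(ii) with $h=0$. For the upper bound, choose $C_m$ so large that
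\[
 I:=(m+2)\int_0^{2/3}\min\{y,1/C_m\}^{m+1}\,\frac{dy}y\le0.3 .
\]
Put $n_0=\lceil4N/9\rceil$. The comparison \eqref{compare} used only \eqref{stepfacts} and \eqref{weights}, so it still holds.

Suppose first that $\gamma_{n_0}\le C_m\bar\gamma_N$, and apply Lemma \ref{weighted} with $n=n_0$. As in Theorem \ref{thm1}, the first two terms of \eqref{main-ineq} are at most $(K_m+o(1))U_N$. Put $v_k=\mu_k\gamma_k$. Since $h\ge0$, the last term is at most
\[
 w_1h(x^1)+\max_{x\in Q}h(x)\sum_{k=2}^N[v_k-v_{k-1}]_+ .
\]
For $k<n_0$, the sequence $v_k=w_k$ is non-increasing. For $k\ge n_0$, we have $v_k-v_{k-1}\le\gamma_{n_0}(\mu_k-\mu_{k-1})$. Hence
\[
 \sum_{k=2}^N[v_k-v_{k-1}]_+\le\gamma_{n_0}T_N\le C_m\bar\gamma_N\bar T_N=C_m\bar w_N\le\frac{C_m}N .
\]

Suppose now that $\gamma_{n_0}>C_m\bar\gamma_N$, and apply Lemma \ref{weighted} with $n=N$. Then $\mu_k\gamma_k=w_k$ for all $k$, so the last term of \eqref{main-ineq} is at most $w_1h(x^1)$. For $k\le n_0$, we have
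\[
 \gamma_k\ge\max\{\bar\gamma_k,C_m\bar\gamma_N\}=\frac{\bar\gamma_N}{\min\{y_k,1/C_m\}}.
\]
Since $w_k/\gamma_k\le\gamma_k^{-m-1}/\sum_j\bar\gamma_j^{-m}$, the quantity $Rw_k/(U_N\gamma_k)$ is then bounded by the right-hand side of \eqref{asym} with $\min\{y_k,1/C_m\}$ in place of $y_k$. The first two terms of \eqref{main-ineq}, divided by $U_N$, are therefore at most
\[
 \frac{m+2}2+(m+2)\int_{2/3}^1y^m\,dy+I+o(1)\le1+2\ln\frac32+0.3+o(1).
\]
Finally, $1.3+2\ln\frac32<\frac32+\frac23\le K_m$ by \eqref{Km}, so the bound holds in this case too.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm3} with $m=0$,
\[
 F\Big(\frac1N\sum_{k=1}^Nx^k\Big)-F(x^*)\le\Big(\frac52+\ln\frac32+o(1)\Big)U_N+\frac{h(x^1)+C_0\max_{x\in Q}h(x)}N,
\]
and the leading constant is the best possible.
\end{corollary}

\begin{remark}
The term $w_1h(x^1)$ is the one estimated in \cite[Theorem 2]{YA}. Our proof of the smaller leading constant adds the term $C_m\max_Qh/N$, which is absent there.
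\end{remark}

\section*{Conclusion}

We determined the leading constant of weak ergodic convergence for the Lipschitz-free mirror descent method of \cite{YA}, uniformly over all geometries. The result covers $m>-1$ for constrained problems and $-1<m\le0$ for composite problems. For constrained problems, we also determined the best constant attainable in the convex hull of the iterates. In each case the entropy on a truncated simplex comes arbitrarily close to the worst geometry. This requires $d$ and $R$ to be large, and the objective and the initial point depend on $N$. The exact constants for a prescribed dimension and truncation level are not determined here.

\end{document}
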